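# On the Gain from Adaptive Performance Estimation in Automatic Algorithm Configuration

Claude

*Autonomous unpublished manuscript*

## Abstract

In automatic algorithm configuration (AAC), the performance of a configuration is estimated from $N$ runs on $K$ training instances. Spreading the runs evenly is known to be best when the allocation is fixed in advance and the results are averaged. This paper determines how much can be gained by arbitrary unbiased estimators that allocate runs adaptively. The answer depends on the number of values the utility can take.

For pass/fail utilities, one run per instance is exactly optimal when $N\le K$. When $K$ divides $N$, the variance of the even allocation can be reduced by at most the factor
$$\gamma=\max_{x>0}\,(1+1/x)(1-e^{-x})=1.2984\ldots,$$
and this constant is sharp. Both bounds hold for every instance distribution and every finite budget, and they extend to biased estimators in the local asymptotic minimax sense. Once the utility can take three values, the largest gain is exactly $K-K(K-1)/(2N)$.

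## 1 Introduction

An algorithm configurator spends most of its time running candidate configurations on training instances, so it matters how these runs are allocated. Birattari (2004) showed that, with an unlimited supply of instances, the average of $N$ runs has the least variance when each run uses a new instance. Liu, Tang, Lei and Yao (2020) treated a training set of $K$ instances and proved that the most even allocation is best. They called the result the universal best performance estimator. The same kind of calculation is used in randomized benchmarking (Hincks et al. 2018) and in the evaluation of language models (Zhou et al. 2026).

These results compare allocations chosen before any run is made. An estimator could instead use early results to decide where to run next. Salehi and Smith (2005) gave such a design for sampling rare populations. More recently, Shen et al. (2026) and Hu et al. (2026) developed unbiased adaptive methods for the mean pass rate on a fixed benchmark. Their reference point is the Neyman allocation, which knows the variance of each instance. As shown in Section 4.3, this oracle can be better than every actual unbiased estimator by an arbitrarily large factor.

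Lower bounds for adaptive methods are known in neighbouring settings. Lee and Valiant (2021) determine, up to constants, the cost of estimating the fraction of coins whose bias exceeds a threshold. Xiao (2026) bounds the variance of a pass-rate estimate for designs that discard an adaptive pilot and then report a weighted average. Heinrich (2024) shows that adaptivity can give polynomial gains in worst-case error for the mean of a real array. To my knowledge, no earlier result gives the largest factor by which an arbitrary adaptive estimator can beat the even allocation.

This paper finds that factor. First, for pass/fail utilities, Birattari's rule is optimal among all unbiased adaptive estimators (Theorem 1). Second, and mainly, when instances are scarce the gain for pass/fail utilities is at most $\gamma$ (Theorem 2), and no smaller constant is valid (Theorem 3). Third, for every larger set of utility values, the gain is determined exactly for all $K$ and $N$ (Theorem 4).

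| Largest gain | $N\le K$ | $N>K$ |
|---|---|---|
| Two utility values | $1$ | at most $\gamma$, with supremum $\gamma$ |
| Three or more values | $(N+1)/2$ | $K-K(K-1)/(2N)$ |

## 2 Adaptive Performance Estimation Problem

The configuration is fixed throughout and is omitted from the notation.

**Definition 1 (Scenario).** Let $\mathcal Y\subset\mathbb R$ be a bounded Borel set of utility values. A run on instance $z$ with a fresh seed returns an independent draw from a law $P_z$ on $\mathcal Y$, with mean $u_z$ and variance $\sigma_z^2$. A scenario is a distribution $\mathcal D$ of instances. Its performance, across-instance variance and expected within-instance variance are
$$u=\mathbb E\,u_z,\qquad a^2=\operatorname{Var}u_z,\qquad w^2=\mathbb E\,\sigma_z^2 .$$
The scenario is *pass/fail* if $\mathcal Y=\{0,1\}$.

**Definition 2 (Adaptive Estimator).** An estimator has $K$ instances drawn independently from $\mathcal D$, which it observes only through runs. It makes at most $N$ runs. Its choice of the next instance, its decision to stop and its output $T$ may depend in any measurable way on the earlier utilities and on private randomness. It is *unbiased* if $\mathbb ET=u$ in every scenario on $\mathcal Y$.

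The benchmark is
$$V=\frac{w^2}{N}+\frac{a^2}{\min(K,N)}.$$
The average of $n_1,\dots,n_K$ runs has variance $w^2/N+a^2\sum_i n_i^2/N^2$ (Liu et al. 2020, Lemma 2). Hence $V$ is the variance of their estimator when $N\le K$ or $K$ divides $N$. In the remaining cases, with $f$ the fractional part of $N/K$, their second term is larger by the factor $1+f(1-f)K^2/N^2\le 9/8$.

**Definition 3 (Gain).** $G_{\mathcal Y}(K,N)$ is the supremum of $V/\operatorname{Var}T$ over all unbiased estimators and all scenarios on $\mathcal Y$ with $V>0$.

The estimator in this supremum may be tuned to the scenario, provided it remains unbiased in all others. Lower bounds will use two classical inequalities; see Gill and Levit (1995) for the second. A dot denotes differentiation in $\epsilon$.

**Lemma 1 (Cramér–Rao and van Trees Inequalities).** Let a family of laws, indexed by $|\epsilon|\le\eta$, have positive densities that are continuously differentiable in $\epsilon$, with uniformly bounded scores and Fisher information $I(\epsilon)$. Let $u(\epsilon)$ be continuously differentiable.

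(a) If $\mathbb E_\epsilon T=u(\epsilon)$ for all $\epsilon$, then $\operatorname{Var}_0T\ge \dot u(0)^2/I(0)$.

(b) For every $T$, with $\lambda(\epsilon)=\eta^{-1}\cos^2(\pi\epsilon/2\eta)$,
$$\sup_{|\epsilon|\le\eta}\mathbb E_\epsilon(T-u(\epsilon))^2\ge\frac{(\int\dot u\lambda)^2}{\int I\lambda+\pi^2/\eta^2}.$$

## 3 Best Estimator for Pass/Fail Utilities

The aim is to perturb a given scenario so that its mean changes quickly while no allocation learns much about the change. The scenario is first split into simple parts. Assume $0<u<1$, since otherwise $V=0$.

**Definition 4 (Type).** A type consists of $\alpha\in[0,1)$, $q\in[0,1]$, $\rho\in(0,1)$ and an orientation. An instance of this type is *active* with probability $\rho$. In the positive orientation, its runs are generated independently as follows.

- With probability $\alpha$ the run is *forced* and returns 1.
- An unforced run on an active instance is a *hit* with probability $q$, and then returns 1.
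- Every other run is a *miss* and returns 0.

The negative orientation exchanges the returned values 0 and 1.

For a type, write $\bar\rho=1-\rho$, $s=\rho q$ and $\Delta=(1-\alpha)q$. In the positive orientation the mean is $\alpha+(1-\alpha)s$. In either orientation a single run has variance
$$v=\alpha(1-\alpha)(1-s)^2+(1-\alpha)s(1-s).\tag{1}$$

**Lemma 2.** Every pass/fail scenario is a mixture of types that all have mean $u$ and satisfy $\alpha\le(1-\alpha)(1-q)$. Consequently each type has $v=u(1-u)=a^2+w^2$, and $a^2=\mathbb E[\rho\bar\rho\Delta^2]$.

*Proof.* Use the two-point decomposition familiar from Skorokhod embedding. Let $\nu$ be the law of $u_z$, and let $c=\mathbb E(u_z-u)_+=\mathbb E(u-u_z)_+$. Then
$$\nu=\nu\{u\}\delta_u+\frac1c\iint_{\mu_0<u<\mu_1}\big[(\mu_1-u)\delta_{\mu_0}+(u-\mu_0)\delta_{\mu_1}\big]\,\nu(d\mu_0)\nu(d\mu_1),$$
with the integral omitted if $c=0$. Each bracket is a multiple of a two-point law with mean $u$. If $\mu_0+\mu_1\le1$, take
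$$\alpha=\mu_0,\qquad q=\frac{\mu_1-\mu_0}{1-\mu_0},\qquad \rho=\frac{u-\mu_0}{\mu_1-\mu_0}.$$
Then $(1-\alpha)(1-q)=1-\mu_1\ge\alpha$. If $\mu_0+\mu_1>1$, first exchange 0 and 1. For $\delta_u$, take $q=0$, $\rho=1/2$ and $\alpha=\min(u,1-u)$, with the appropriate orientation. ∎

Fix $b>0$, and assign to each type a number $H$, boundedly and measurably. Keeping $H$ fixed, move each positively oriented type according to
$$\dot\alpha=b(1-s)\alpha(1-\alpha),\qquad \dot q=b\rho\,q(1-q),\qquad \dot\rho=H\rho\bar\rho.\tag{2}$$
Reverse all three signs for negatively oriented types. This defines a curve of scenarios $\mathcal D_\epsilon$ with $\mathcal D_0=\mathcal D$.

Consider an observer who sees the estimator's private randomness, the initial type of every instance, and whether each run is forced, a hit or a miss. The output $T$ is a function of this record. Under (2), parameters equal to 0 or 1 stay fixed, and the logits of the others have bounded derivatives. Thus Lemma 1 applies to the record. Let $I$ be its Fisher information, and for integers $l\ge0$ put
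$$p_l=1-(1-q)^l,\qquad B_l=s\,p_l+(1-s)\,lq .$$
Since $lq\ge p_l$, we have $B_l\ge p_l$.

**Lemma 3.** For every adaptive estimator and at every $\epsilon$,
$$\dot u=\mathbb E\big[bv+(H-b)\rho\bar\rho\Delta\big],\tag{3}$$
$$I\le b^2Nv_{\max}+K\,\mathbb E\Big[\rho\bar\rho\,\sup_{l\ge0}\big(H^2p_l-b^2B_l\big)\Big].\tag{4}$$
Here the expectations are over types, and $v_{\max}$ is the supremum of (1) over types.

*Proof.* Equations (2) give $\dot s=bs(1-s)+(H-b)\rho\bar\rho q$. Differentiating the mean of a type and using (1) gives (3).

For (4), the orientation is irrelevant, as information is quadratic in the derivatives. By the chain rule, $I$ is the expected sum of the conditional informations of the runs. The instances are independent and are selected from the past record. Hence the conditional law of a run depends only on the type and history of its own instance.

Let $j$ be the conditional information in the hit-or-miss outcome, should the run be unforced. By (1) and (2), the run carries information
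$$b^2\alpha(1-\alpha)(1-s)^2+(1-\alpha)j=b^2v+(1-\alpha)\big(j-b^2s(1-s)\big).$$
Each run is unforced with probability $1-\alpha$, whatever the past. Therefore
$$I\le b^2Nv_{\max}+\sum_{i=1}^K\mathbb E\sum_{\text{unforced runs on }i}\big(j-b^2s(1-s)\big).\tag{5}$$
After a hit the instance is known to be active, so $j=b^2\rho^2q(1-q)\le b^2s(1-s)$. Terms that follow a hit can thus be dropped from (5).

Fix $i$. Condition on all types, the private randomness, the complete outcome sequences of the other instances, and the pattern of forced runs of instance $i$. (Lee and Valiant (2021) use a related reduction to a single coin.) Let $l$ be the number of unforced runs the estimator makes on $i$ if they are all misses. The remaining terms for $i$ are those of the following experiment: observe unforced runs until the first hit, but at most $l$ of them. Their expected sum is $J-b^2s(1-s)L$, where $J$ is the information of this experiment and $L$ is its expected length.

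This quantity is zero if $lq=0$. Otherwise write $p=p_l$, so that $L=\bar\rho l+\rho p/q$.

To compute $J$, suppose activity were observed too. The score would be $-H\rho$ on an inactive instance. On an active instance it would be $H\bar\rho+b\rho\sum(\mathbf 1_{\rm hit}-q)$, summed over the observed runs. By Wald's identities its second moment is $H^2\rho\bar\rho+b^2\rho^3(1-q)p$.

The actual score is the conditional expectation of this score. Activity remains unknown only after $l$ misses. The two ways this can happen have probabilities $\bar\rho$ and $\rho(1-p)$, and their scores differ by $D=H-b\rho lq$. Subtracting the conditional variance gives
$$J=H^2\rho\bar\rho+b^2\rho^3(1-q)p-\frac{\rho\bar\rho(1-p)D^2}{1-\rho p},$$
and hence
$$J-b^2s(1-s)L=\rho\bar\rho\Big[H^2-\frac{(1-p)D^2}{1-\rho p}-b^2(1-s)lq-b^2\rho p\Big].\tag{6}$$

By Cauchy–Schwarz,
$$H^2\le \frac{D^2}{1-\rho p}+\frac{(b\rho lq)^2}{\rho p}.$$
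Applying the arithmetic–geometric mean inequality to $p=q\sum_{n<l}(1-q)^n$ gives $(lq)^2(1-p)\le(1-q)p^2$. Together these yield
$$\frac{(1-p)D^2}{1-\rho p}\ge(1-p)H^2-b^2\rho(1-q)p .$$
The bracket in (6) is therefore at most $H^2p-b^2B_l$. Substituting in (5) proves (4). ∎

**Theorem 1.** For all $K$ and $N$, in every pass/fail scenario, every unbiased adaptive estimator satisfies
$$\operatorname{Var}T\ge \frac{u(1-u)}N .$$
In particular, $G_{\{0,1\}}(K,N)=1$ for $N\le K$.

*Proof.* Take $H=b=1$. Since $B_l\ge p_l$, Lemma 3 gives $\dot u=v$ and $I\le Nv$ at $\epsilon=0$. Apply Lemma 1(a). When $N\le K$, one run on each of $N$ instances attains the bound. ∎

## 4 Bounds on the Gain from Adaptivity

Theorem 1 takes no account of the shortage of instances when $N>K$. A sharp bound in that case needs a choice of $H$ that depends on the type.

### 4.1 On Utilities with Two Values

Any two values can be rescaled to $\{0,1\}$. Put $k=\sqrt\gamma$ and $\delta=k-1$. Taking $x=1.8$ in the definition of $\gamma$ shows that $\gamma>1.298$ and $\delta>0.139$. For a type with $q>0$, define
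$$\xi=\frac{v}{\rho\bar\rho\Delta}-1,\qquad \zeta=\Big(1-\frac\Delta2-\delta\xi\Big)_+ .$$

**Lemma 4.** If $q>0$ and $\alpha\le(1-\alpha)(1-q)$, then $\zeta\le1$, and for every $l\ge1$,
$$\zeta^2\le R:=(\gamma/p_l-1)B_l .$$

*Proof.* Write $y=1-q$ and $\phi=\rho/\bar\rho$. The hypothesis says that $\alpha\le y/(1+y)$. Since $1-s=\bar\rho+\rho y$, equation (1) gives
$$\xi=y\phi+\frac{\alpha(\bar\rho+\rho y)^2}{\rho\bar\rho q}\ge y\phi+\frac{4\alpha y}{q}\ge0 .$$
Thus $\zeta\le1-\Delta/2\le1$. Since $R\ge\gamma-p_l>1/4$, we may assume $\zeta>1/2$. Then
$$\zeta\le1-\frac q2-\delta y\phi+\alpha\Big(\frac q2-\frac{4\delta y}{q}\Big).\tag{7}$$
On the other side, with $h=(\gamma/p_l-1)lq$,
$$R\ge s(\gamma-1)+(1-s)h .\tag{8}$$

*Case 1: $l=1$.* Here $R=\gamma-q\ge\frac14+y$. The hypothesis gives $\Delta\ge(1-y)/(1+y)$, that is, $y\ge(1-\Delta)/(1+\Delta)$. As $(1+\Delta)(3-\Delta)\le4$,
$$\zeta^2\le\Big(1-\frac\Delta2\Big)^2=\frac14+\frac{(1-\Delta)(3-\Delta)}4\le\frac14+\frac{1-\Delta}{1+\Delta}\le R .$$

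*Case 2: $l\ge2$ and $y\ge3/8$.* The definition of $\gamma$, applied at $x=-l\ln y$, gives $\gamma/p_l-1\ge1/x$. Hence
$$h\ge \frac{q}{-\ln y}\ge\sqrt y\ge1-\frac{3q}4,$$
where the last step holds for $q\le8/9$. By (8),
$$R\ge\frac s4+(1-s)\Big(1-\frac{3q}4\Big)=\Big(1-\frac q2\Big)^2-\frac{qy(3\rho-1)}4 .$$
The coefficient of $\alpha$ in (7) is at most $5/16-12\delta/5<0$. Using $\zeta>1/2$, we get $(1-q/2)^2-\zeta^2\ge\delta y\phi$.

It remains to check that $\delta\phi\ge q(3\rho-1)/4$. This is trivial for $\rho\le1/3$. Otherwise it follows from $\phi\ge4\rho-1\ge\frac43(3\rho-1)$ and $\frac43\delta>\frac5{32}\ge\frac q4$.

*Case 3: $l\ge2$ and $y<3/8$.* If $l=2$, then
$$h=\frac{2\gamma}{1+y}+2(1+y)-4\ge4\delta>0.556 .$$
If $l\ge3$, then $h\ge3(\gamma-1)\cdot\frac58>0.556$. Since $1-s\ge1/(1+\phi)$, inequality (8) gives
$$R\ge0.298+\frac{0.258}{1+\phi}.\tag{9}$$

Next, $q(1+4y)\le25/16<12\delta$, which implies
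$$\frac q2-\frac{4\delta y}q\le(1+y)\Big(\frac12-\frac{4y}3\Big).$$
The right side is positive. Put $x=(1-0.139\phi)_+\in[0,1]$. From (7) and $\alpha\le y/(1+y)$,
$$\zeta\le\frac12+xy-\frac{4y^2}3\le\frac12+\frac{3x^2}{16},\qquad\text{so}\qquad \zeta^2\le0.25+0.223x^2 .$$

If $x=0$, (9) finishes the proof. Otherwise $1+\phi=(1.139-x)/0.139$, and by (9) it suffices that
$$(0.223x^2-0.048)(1.139-x)\le0.258\cdot0.139=0.0358\ldots$$
This cubic has a single critical point in $[0,1]$, a maximum at $x=0.844\ldots$, where its value is below $0.033$. ∎

**Theorem 2.** For all $N\ge K$, in every pass/fail scenario, every unbiased adaptive estimator satisfies
$$\operatorname{Var}T\ge\frac1\gamma\Big(\frac{w^2}N+\frac{a^2}K\Big).$$

*Proof.* Let $t=K/N$ and $S=a^2+tv$. Apply Lemma 3 at $\epsilon=0$ with
$$b=kt,\qquad H=\Delta+t\zeta,$$
taking $H=0$ for types with $q=0$.

For $q>0$ and $l\ge1$, Cauchy–Schwarz with weights $p_l/\gamma$ and $1-p_l/\gamma$, followed by Lemma 4, gives
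$$H^2p_l\le\gamma\Delta^2+\frac{\gamma t^2\zeta^2p_l}{\gamma-p_l}\le\gamma\Delta^2+b^2B_l .$$
The inequality between the outer terms is trivial when $lq=0$. By (4) and Lemma 2,
$$I\le\gamma t^2Nv+\gamma Ka^2=\gamma KS .$$

Write $\kappa=\rho\bar\rho\Delta$. The definition of $\zeta$ gives $\kappa\zeta\ge k\kappa-\kappa\Delta/2-\delta v$. Therefore
$$bv+(H-b)\kappa\ge tv+(1-t/2)\kappa\Delta,$$
which also holds when $q=0$. Averaging in (3) gives $\dot u\ge S-ta^2/2>0$. By Lemma 1(a),
$$\operatorname{Var}T\ge\frac{(S-ta^2/2)^2}{\gamma KS}\ge\frac{S-ta^2}{\gamma K}=\frac{a^2+tw^2}{\gamma K}.\qquad∎$$

A biased estimator can be perfect in one scenario by returning a constant. For large budgets, however, it cannot evade these bounds throughout a neighbourhood. Measure the distance between scenarios by the Wasserstein distance between their laws of $u_z$.

**Corollary 1.** Fix a pass/fail scenario $\mathcal D$ with $0<u<1$, a neighbourhood $\mathcal U$ of it, and $r>0$. Let $T_K$ be any adaptive estimators with $K$ instances and $N=\lfloor rK\rfloor$ runs. With $V$ evaluated at $\mathcal D$,
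$$\liminf_{K\to\infty}\ \sup_{\mathcal D'\in\mathcal U}\frac{\mathbb E_{\mathcal D'}(T_K-u(\mathcal D'))^2}{V}\ge\begin{cases}1,&r\le1,\\ 1/\gamma,&r>1.\end{cases}$$

*Proof.* Use the curve of Theorem 1 if $r\le1$, and that of Theorem 2 with $t=1/r$ otherwise. The parameters of all types move at uniformly bounded speed. Hence $\mathcal D_\epsilon\in\mathcal U$ for small $\epsilon$, and $\dot u$ and $v_{\max}$ are continuous at 0.

The supremum in (4) lies in $[0,H^2]$. For each type it is continuous in $\epsilon$: it vanishes if $q=0$, and otherwise only finitely many $l$ matter locally, because $B_l\ge(1-s)lq$. Its expectation is thus continuous by dominated convergence. Apply Lemma 1(b), let $K\to\infty$, and then let $\eta\to0$. The resulting ratio is the one bounded in Theorem 1 or 2. ∎

The matching examples use the two-stage design of Salehi and Smith (2005), with a reserve added to enforce the budget. Its estimator is obtained by conditioning, as in Girshick, Mosteller and Savage (1946). The construction works for any $\mathcal Y$ containing 0.

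**Definition 5 (Two-stage Estimator).** Let $N=rK$ for an integer $r\ge1$. Fix an integer $M\ge1$ and $\eta\in(0,1)$. Use $K'=\lceil(1-\eta)K\rceil$ instances and keep $r(K-K')$ runs in reserve. For $i=1,\dots,K'$ in turn, make $r$ runs on instance $i$.

- If all $r$ utilities are zero, or fewer than $M$ reserve runs remain, let $T_i$ be their average.
- Otherwise make $M$ further runs from the reserve. If the $r+M$ utilities have average $\bar Y$ and contain $Z$ zeros, let
$$T_i=\bar Y\Big/\Big(1-\tbinom Zr\big/\tbinom{r+M}r\Big).$$

The output $T$ is the average of the $T_i$.

**Lemma 5.** The two-stage estimator is unbiased, and $\operatorname{Var}T\le V/(1-\eta)$ in every scenario.

Suppose further that an instance has law $P\ne\delta_0$ with probability $\rho$, and otherwise always returns zero. Let $P$ have mean $\mu$ and variance $\sigma^2$. If $0<\rho<\min(1,\eta r/M)$, then
$$\limsup_{K\to\infty}\frac{\operatorname{Var}T}{V}\le\frac{Q_M}{(1-\eta)(\bar\rho\mu^2+\sigma^2/r)},$$
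where $Q_M$ depends only on $P$, $r$ and $M$, and $Q_M\to\mu^2/(1-P\{0\}^r)$ as $M\to\infty$.

*Proof.* Suppose the reserve suffices at step $i$, and imagine all $r+M$ utilities drawn in advance. Let $A$ be the event that the first $r$ are not all zero, and let $\bar Y_r$ be their average. Given the multiset of all the utilities, $\bar Y_r$ has mean $\bar Y$ and vanishes outside $A$, while $A$ has probability $1-\binom Zr/\binom{r+M}r$. Hence
$$T_i=\mathbb E[\bar Y_r\mid\text{multiset},\mathbf 1_A].$$
If the reserve does not suffice, then $T_i=\bar Y_r$. In either case, given the past, $T_i$ is bounded, has mean $u$, and has variance at most $a^2+w^2/r$. The $T_i$ are therefore uncorrelated, and the first assertion follows.

Let $Q_M$ be the second moment of $T_i$ on an instance with law $P$ when the reserve suffices. Since $\rho M<\eta r$, the law of large numbers shows that the reserve suffices throughout with probability tending to one. Thus
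$$\limsup_{K\to\infty} K\operatorname{Var}T\le\frac{\rho Q_M}{1-\eta},\qquad\text{while}\qquad KV=\rho(\bar\rho\mu^2+\sigma^2/r).$$
Finally, under $P$ we have $T_i\to\mathbf 1_A\,\mu/(1-P\{0\}^r)$ almost surely as $M\to\infty$. Bounded convergence gives the limit of $Q_M$. ∎

**Theorem 3.** For every integer $r\ge1$,
$$\liminf_{K\to\infty}G_{\{0,1\}}(K,rK)\ge\gamma_r:=\max_{0<q\le1}\Big(1+\frac{1-q}{rq}\Big)\big(1-(1-q)^r\big).$$
Consequently $\sup_{K,N}G_{\{0,1\}}(K,N)=\gamma$.

*Proof.* Apply Lemma 5 with $P=\mathrm{Bernoulli}(q)$. Let $\rho\to0$, then $\eta\to0$, then $M\to\infty$. This gives the displayed bound. With $q=x/r$ and $r\to\infty$, the expression tends to $(1+1/x)(1-e^{-x})$, so the supremum is at least $\gamma$. Theorems 1 and 2 give the reverse inequality. ∎

For example, $\gamma_2=9/8$, $\gamma_3\approx1.176$, $\gamma_5\approx1.221$ and $\gamma_{10}\approx1.258$.

### 4.2 On Utilities with More Than Two Values

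With a third value, a noisy instance can have the same mean as a deterministic one. Runs can then be concentrated on a few noisy instances, which is also the mechanism behind Heinrich's (2024) separation. The next theorem gives its exact effect here. At most $N$ instances can be used, so it suffices to consider $K\le N$.

**Theorem 4.** Let $K\le N$ and $W=\sum_{i=1}^K(N-i+1)$. In every scenario, every unbiased adaptive estimator satisfies
$$\operatorname{Var}T\ge\frac{a^2}K+\frac{w^2}W.\tag{10}$$
If $\mathcal Y$ has at least three elements, then
$$G_{\mathcal Y}(K,N)=\frac WN=K-\frac{K(K-1)}{2N}.$$

*Proof.* Multiply $\mathcal D$ by the density $1+\epsilon(u_z-u)/K$, and each $P_z(dy)$ by the density $1+\epsilon(y-u_z)/W$. At $\epsilon=0$ this gives $\dot u=a^2/K+w^2/W$.

The instances are i.i.d., so we may assume that they are first used in the order $1,2,\dots$. Instance $i$ then receives $n_i\le N-i+1$ runs. An observer who also sees the instances has information
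$$\frac{a^2}K+\frac1{W^2}\,\mathbb E\sum_i n_i\sigma_{z_i}^2\le\frac{a^2}K+\frac{w^2}W .$$
Lemma 1(a) gives (10). Since $W\ge N$, it follows that $G_{\mathcal Y}\le W/N$.

For the converse, translate $\mathcal Y$ so that it contains zero, a negative value and a positive value. Put $c_i=(N-i+1)/W$ and $C_i=\sum_{j\ge i}c_j$, with $C_{K+1}=0$. Fix $\eta\in(0,1)$.

Run instances $1,2,\dots,K$ once each until a nonzero utility appears. If none does, output zero. If the first appears on instance $i$, spend all remaining runs on that instance, with one exception: when $i<K$, with probability $\eta$, give one of them to instance $i+1$ and call its utility $Y$. Let $\tilde Y$ be the average of the nonzero utilities on instance $i$. Output
$$T=c_i\tilde Y+\frac{C_{i+1}}\eta\,Y\,\mathbf 1\{\text{instance }i+1\text{ was run}\}.$$

To check unbiasedness, take any scenario and let $\beta$ be the probability that a run on a new instance returns zero. By exchangeability, $\tilde Y$ times the indicator that the first run is nonzero has the same mean as the first run. Hence
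$$\mathbb ET=u\sum_{i=1}^K\beta^{i-1}\big(c_i+(1-\beta)C_{i+1}\big)=u\sum_{i=1}^K\big(\beta^{i-1}C_i-\beta^iC_{i+1}\big)=u .$$

Now let an instance always return zero with probability $1-\rho$. Otherwise let it take the chosen negative and positive values, with mean zero and variance $\sigma^2$. Then $u=a=0$ and $V=\rho\sigma^2/N$. Given $i$, the two terms of $T$ are uncorrelated. Using $1/(N-i)\le2/(N-i+1)$ for $i<K$, we obtain
$$\operatorname{Var}T\le\rho\sigma^2\sum_{i=1}^K\Big(\frac{(1+\eta)c_i^2}{N-i+1}+\frac\rho\eta\Big)=\rho\sigma^2\Big(\frac{1+\eta}W+\frac{K\rho}\eta\Big).$$
Taking $\eta=\sqrt\rho$ and $\rho\to0$ shows that $G_{\mathcal Y}\ge W/N$. ∎

### 4.3 Discussion

First, when the metric is a success rate and $K$ divides $N$, the estimator of Liu et al. is nearly universal in a stronger sense than they proved. No unbiased adaptive method lowers its variance by more than 23%, or its standard deviation by more than 12.3%, in any scenario.

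Second, the Neyman oracle does not show this limit. With real-valued allocations and large $K$, its variance is $a^2/K+(\mathbb E\sigma_z)^2/N$. In the scenario of Theorem 3 its gain tends to $1+(1-q)/(rq)$ as $\rho\to0$, which is unbounded as $q\to0$. The oracle is told which instances can succeed, whereas an estimator has to find them.

Third, large gains with three values do not require an estimator that performs badly elsewhere. Take $\mu=0$ in Lemma 5. The two-stage estimator then achieves any prescribed gain in a suitable fixed scenario, even at $N=K$, and it never loses more than the factor $1/(1-\eta)$. This also applies to comparing two pass/fail configurations, because their paired difference lies in $\{-1,0,1\}$. It suffices that both always fail on most instances, and that both succeed independently with probability $1/2$ on the rest.

Finally, the lower bounds concern the sampling model of Liu et al., in which runs have equal cost, seeds are independent and only utilities are observed. Instance features, or results of other configurations on the same instances, can supply information that these bounds do not cover.

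## 5 Conclusion

This paper has determined how far adaptivity can improve the even allocation of runs. For pass/fail utilities there is no gain when instances are plentiful, and the sharp bound over all budgets is $1.2984\ldots$. With three or more utility values, the largest gain is linear in the number of usable instances and is known exactly. One question left open is the exact pass/fail gain at a fixed ratio $r=N/K\ge2$, which the results place between $\gamma_r$ and $\gamma$ as $K\to\infty$.
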